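# SMOOTHED ANALYSIS OF THE QUANTUM NATURAL GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum natural gradient (QNG) inverts the pullback metric of a variational circuit. This metric can be arbitrarily close to singular, so general convergence guarantees rely on a regularizer and become empty when it is removed. We show that small random coherent errors, fixed before training, bound the inverse metric of an otherwise arbitrary ansatz of few-qubit Pauli rotations. We allow local depolarizing noise, provided the circuit runs without a fault with inverse-polynomial probability.

First, take a circuit of polynomial depth on a periodic lattice of fixed dimension, and give every two-qubit location, idle ones included, independent errors of inverse-polynomial size. With high probability, the smallest eigenvalue of the metric is at least inverse quasi-polynomial at the point returned by any given training procedure that uses polynomially many shots. A polynomial bound is false in this model. Second, suppose the errors around each rotation act on a sufficiently large logarithmic number of qubits. Then the smallest eigenvalue is inverse polynomial at all parameter values simultaneously, and unregularized QNG and its stratified variant reach an approximate stationary point in polynomially many steps. For the Hilbert–Schmidt metric of circuits depolarized after every layer, the condition on the noise is sharp. Our main tool is a quantitative form of Rado's theorem on independent transversals.

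## 1 INTRODUCTION

QNG (Stokes et al., 2020) multiplies the energy gradient by the inverse of a metric $g(\theta)$. Its step lengths, its stable learning rates and its sensitivity to estimation error all depend on the smallest eigenvalue $\lambda_{\min}(g)$. Simulations show a tail of small eigenvalues that develops as circuits deepen (Haug et al., 2021). The usual remedy is to replace $g$ by $g+\epsilon I$.

Anonymous (2027) develops a convergence theory for this regularized metric. For $P$ Pauli rotations and a bounded observable, that work proves geodesic smoothness with constant $O(P^3/\epsilon^2)$. It deduces rates for Riemannian gradient descent and for DFS-QNG, which updates one commuting stratum at a time. It also identifies a noise-induced spike, in which decoherence shrinks the metric faster than the gradient. The work is motivated by the question of when the metric becomes ill-conditioned. However, its bounds diverge as $\epsilon\to0$, and they do not say whether a deep circuit with little noise has a usable metric of its own.

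No bound holds for every circuit. Rotate a qubit of polar angle $a$ by $e^{-i\theta Z}$ and measure $X$. Then $g=\sin^2a$, and the natural gradient is $-2\sin 2\theta/\sin a$. Any slight tilt of the state repairs this example. The harder question concerns collective degeneracies. A combination of many tangent vectors could be exponentially short even though each small group of them is well separated.

We study this question by smoothed analysis (Spielman & Teng, 2004). An adversary chooses the circuit, and its gates then suffer small random unitary errors. These errors stay fixed during training, as calibration errors and crosstalk might. The base circuit need not scramble, and it may have exact symmetries and redundant parameters.

**Contributions.**

First, we bound the inverse metric of lattice circuits under nearest-neighbor errors (Theorem 1). Suppose the depth, the number of shots, the inverse error size and the inverse fault-free probability are polynomial in the number $n$ of qubits. On a periodic $D$-dimensional lattice, $\lambda_{\min}(g)\ge\exp(-O(\log^{D+3}n))$ with high probability at the output of any given training procedure. The exponent $D+3$ cannot be reduced below $2$ (Proposition 1).

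Second, we obtain a convergence theory with $\epsilon=0$ under errors of logarithmic range. No lattice is needed, and the bound on $\lambda_{\min}(g)$ is inverse polynomial on the whole parameter space (Theorem 2). Geodesic descent, standard QNG and DFS-QNG then converge to stationarity at polynomial rates without regularization (Corollary 1).

Third, we locate the noise level at which the polynomial guarantee ends. For polynomial-size circuits depolarized after every layer, the whole Hilbert–Schmidt metric is superpolynomially small once the expected number of faults is superlogarithmic (Proposition 2).

## 2 GEOMETRIC SETUP FOR PERTURBED CIRCUITS

### 2.1 The Noisy Ansatz and Its Metric

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $|\cdot|$ for the length of a vector.

**Definition 1 (Noisy Ansatz).** *An ansatz applies to $|0\rangle^{\otimes n}$ a sequence of fixed unitaries, rotations $e^{-i\theta_jG_j}$ for $j=1,\dots,P$, and single-qubit depolarizing channels. Each $G_j$ is a non-identity Pauli string. A channel of rate $p\le1/2$ multiplies $X$, $Y$ and $Z$ by $1-p$. The fault-free probability $F$ is the product of $1-p$ over all channels.*

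For the output state $\rho(\theta)$ and an observable $\hat O$, put
$$\mathcal L(\theta)=\operatorname{tr}(\hat O\rho),\qquad g_{jk}(\theta)=\tfrac12\operatorname{tr}(\partial_j\rho\,\partial_k\rho),\qquad \operatorname{grad}\mathcal L=g^{-1}\nabla\mathcal L .$$
Without noise, $g$ is the Fubini–Study metric. With noise, it is the Hilbert–Schmidt metric used by Anonymous (2027); see also Koczor & Benjamin (2022). The quantum Fisher information matrix is at least $2g$, so our lower bounds on eigenvalues apply to it as well. They also survive setting parameters equal to one another, as in QAOA, because this replaces $g$ by $S^\top gS$ with $S^\top S\succeq I$.

Every segment $\Psi$ of the circuit is an invertible linear map on operators, and
$$F\|Z\|_2\le\|\Psi Z\|_2\le\|Z\|_2. \tag{1}$$
In particular, every intermediate state has Hilbert–Schmidt norm at least $F$. Differentiation inserts a commutator with a Pauli string, so
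$$\|\partial_j\rho\|_1\le2,\qquad\|\partial_j\partial_k\rho\|_1\le4. \tag{2}$$

### 2.2 Coherent Errors

**Definition 2 (Coherent Error).** *An error of size $\alpha\in(0,1]$ on $w$ qubits is a Haar-random $E\in U(2^w)$ conditioned on $\|E-I\|\le\alpha$.*

Inserting $m$ such errors changes $\mathcal L$ by at most $2m\alpha\|\hat O\|$ at every $\theta$. Errors of small inverse-polynomial size therefore leave the energy landscape almost unchanged.

## 3 CONDITIONING UNDER NEAREST-NEIGHBOR ERRORS

### 3.1 Lattice Circuits and Training Procedures

Place $n=q^D$ qubits on $\mathbb Z_q^D$, with $q$ even. The layers $1,\dots,L$ cycle through the $D$ axes. Successive layers along a given axis alternately pair the coordinates $(2x,2x+1)$ and $(2x+1,2x+2)$ on that axis. A pair of sites in a layer is called a *brick*. Put $N=nL$.

**Definition 3 (Smoothed Lattice Ansatz).** *Brick $a$ applies $U_a=W_a'e^{-i\theta_aG_a}W_a$ if it is trainable, and $U_a=W_a'W_a$ otherwise. Here $G_a$ is a non-identity Pauli string on the brick. All gates $W_a,W_a'$ are independent, each with density at most $M$ with respect to Haar measure on $U(4)$. After each layer, every qubit is depolarized at rate $p$, so $F=(1-p)^N$.*

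Any nearest-neighbor circuit of fixed gates and Pauli rotations fits this schedule after its depth is increased by a factor $O(D)$, with identities at idle bricks. Multiplying each $W_a$ and $W_a'$ by an independent two-qubit error of size $\alpha$ gives Definition 3 with $M=O(\alpha^{-16})$.

Trained parameters depend on the errors, so a bound at a fixed $\theta$ is not enough. A *$T$-shot procedure* is any quantum algorithm that runs the circuit at most $T$ times and outputs a parameter vector $\hat\theta$. It may choose parameters adaptively and use ancillas, joint measurements and unlimited computation. It may know the laws of the gates, but it learns about their values only by running the circuit. The case $T=0$ covers any initialization that is independent of the errors.

### 3.2 The Smallest Eigenvalue During Training

**Theorem 1 (Smoothed Conditioning).** *For each $D$ there is a constant $C$ with the following property. Take a smoothed lattice ansatz, put $\ell=\log(N/F)$, and assume*
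$$q\ge C\ell,\qquad p\,\ell^{2D+2}\le1/C .$$
*For every $T$-shot procedure and every $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
$$\lambda_{\min}\big(g(\hat\theta)\big)\ \ge\ \exp\Big(-C\,\ell^{D+2}\log\frac{2M(T+1)}{\gamma}\Big). \tag{3}$$

The proof is in Appendices A–D. Without noise, the hypotheses allow depths exponential in $q$. If $L$, $M$, $T$, $1/F$ and $1/\gamma$ are polynomial in $n$, both hypotheses hold for large $n$, and the bound is $\exp(-O(\log^{D+3}n))$. A union bound extends this to every iterate of a polynomially long run. Along such a run, the natural gradient of every observable exceeds its Euclidean gradient by at most a quasi-polynomial factor.

A superpolynomial loss cannot be avoided.

**Proposition 1 (No Polynomial Bound).** *Let $p=0$ and $L=n$, let every brick be trainable, and let all gates $W_a,W_a'$ lie within $N^{-2}$ of the identity. For large $n$, we have $\lambda_{\min}(g(0))\le\exp(-c\log^2n)$, where $c=c(D)>0$.*

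**Proof idea.** Polynomial anticoncentration applied directly to $\det g$ loses a factor exponential in a power of $N$. We resample only polylogarithmically many gates at a time.

Once the brick unitaries are fixed, the tangent vector of a brick is a random vector in a space of dimension at most $15$. We first show that these spaces expand: any $s$ of them robustly span at least $3s/2$ dimensions. Now call a brick degenerate if its whole space lies close to the span of the actual tangent vectors. An exchange inequality shows that only other degenerate bricks contribute appreciably to this approximation. By expansion, $s$ degenerate bricks therefore force $3s/2$ slightly less degenerate ones. This can be repeated only $O(\log P)$ times.

**Comparison with prior results.** Larocca et al. (2023) bound the rank of the metric from above, and García-Martín et al. (2024) show that noise suppresses its eigenvalues. Haferkamp et al. (2022) bound the generic rank of a circuit's Jacobian from below by evaluating it at a Clifford circuit, and we borrow that idea. None of these results bounds the smallest eigenvalue from below. You et al. (2022) control a related kernel for overparameterized circuits with Haar-random layers. Legnini & Berberich (2026) use a rank condition on the metric as a hypothesis, and Picozzi (2026) designs a special ansatz with a diagonal metric. We know of no earlier bound for a slight perturbation of an arbitrary local ansatz.

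In random matrix theory, Sankar et al. (2006), Rudelson & Vershynin (2009) and Cook (2018) treat matrices with independent entries. Bhaskara et al. (2024) treat entries that are low-degree polynomials in the perturbation. Our Jacobian has exponentially many rows, depends on only $O(N)$ random numbers, and has degree growing with $N$.

## 4 GEODESIC SMOOTHNESS AND CONVERGENCE WITHOUT REGULARIZATION

The bound (3) weakens with the number of shots, so it does not yield a convergence rate. Errors of logarithmic range give a bound that is uniform in $\theta$.

**Theorem 2 (Uniform Conditioning).** *Take any ansatz as in Definition 1, and let $w\le n$ satisfy $d:=2^w\ge48P/F^2$. Suppose each $G_j$ is supported in a set $R_j$ of $w$ qubits. Replace each rotation by $E_j'e^{-i\theta_jG_j}E_j$, where all $E_j,E_j'$ are independent errors of size $\alpha$ on $R_j$. For every $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
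$$\lambda_{\min}(g(\theta))\ \ge\ \lambda:=(\alpha\gamma)^4d^{-37}\qquad\text{for all }\theta\in\mathbb R^P. \tag{4}$$

For generators of bounded weight, we can take $d=O(P/F^2)$. Without noise, the required range $\log_2P+O(1)$ is optimal up to the additive constant, since a circuit confined to $w$ qubits has a metric of rank at most $2^{w+1}-2$. The theorem is a quantitative version, for circuits, of the general-position argument for immersions (Whitney, 1936).

**Corollary 1 (Convergence at $\epsilon=0$).** *On the event (4), the following statements hold for every observable and every initial point. Call $\theta$ $\delta$-stationary if $\nabla\mathcal L^\top g^{-1}\nabla\mathcal L\le\delta$, and let $\eta=\lambda/(4P\|\hat O\|)$.*

1. *$\mathcal L$ is geodesically $\mathsf L_R$-smooth for $g$, with $\mathsf L_R=10(P/\lambda)^{3/2}\|\hat O\|$. Geodesic descent with step $1/\mathsf L_R$ visits a $\delta$-stationary point within $O(\mathsf L_R\|\hat O\|/\delta)$ steps.*
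2. *Standard QNG, $\theta\leftarrow\theta-\eta g^{-1}\nabla\mathcal L$, does so within $O(P\|\hat O\|^2/(\lambda\delta))$ steps.*
3. *For any partition of the parameters, cyclic block QNG with step $\eta$ does so within $O(P^3\|\hat O\|^2/(\lambda^3\delta))$ sweeps. This includes DFS-QNG.*

All three algorithms use exact gradients and metrics of the perturbed circuit. In the third statement, stationarity refers to the full metric, although the algorithm inverts only its diagonal blocks. The proofs are in Appendix E.

## 5 THE ONSET OF NOISE-INDUCED COLLAPSE

The spike of Anonymous (2027) is driven by a collapse of the metric. The usual Pauli-weight argument (as in Aharonov et al., 2023) shows when this collapse must occur.

**Proposition 2 (Collapse).** *Suppose an ansatz consists of $L$ unitary layers, each followed by depolarization of all qubits at rate $p$. Then, for every $\theta$,*
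$$\lambda_{\max}(g(\theta))\le2P\big(F^{1/5}+L\,2^{-n/3}\big).$$

The proof is in Appendix F. Consider such circuits with bounded-weight generators and with $P$ and $L$ polynomial in $n$. If $pnL=O(\log n)$, errors of logarithmic range and inverse-polynomial size make $\|g^{-1}\|$ polynomial everywhere, with high probability. If $pnL=\omega(\log n)$, every eigenvalue of $g$ is superpolynomially small, whatever coherent errors are present. In this smoothed model, the expected number of faults decides whether the inverse metric is polynomially bounded.

## 6 LIMITATIONS AND CONCLUSION

For large, weakly noisy circuits of polynomial size, exponential ill-conditioning of the metric is fragile. Nearest-neighbor errors remove it along polynomial-shot training runs. Errors of logarithmic range remove it everywhere and give convergence rates with no regularizer.

The exponents are far too large to guide the choice of a learning rate. Both theorems concern underparameterized circuits, and say nothing about small experiments in which $P$ is comparable to $2^n$. The errors must explore all local unitary directions, so over-rotation errors alone are not covered. Corollary 1 gives stationarity for the perturbed circuit. It gives neither global optimality nor stationarity in the unperturbed metric. Proposition 2 is specific to the Hilbert–Schmidt metric. We do not know whether nearest-neighbor errors suffice for a bound that is uniform in $\theta$, nor where the true exponent lies between $2$ and $D+3$.

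## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked by a human or by a proof assistant.

## APPENDIX

In Appendices A–D, constants depend only on $D$, and $Q=\log(2M(T+1)/\gamma)$. The degree of a polynomial in a gate is its total degree in the entries of that gate and their conjugates.

## A POLYNOMIAL LEMMAS

The first lemma contains inequalities of Remez and Nikolskii type. For related anticoncentration bounds, see Carbery & Wright (2001) and Fefferman et al. (2024).

**Lemma 1.** *Let $f$ be a nonzero polynomial function on $U(4)^k$, of degree at most $m$ in each gate. Then:*

*(i) for $m\ge1$ and $s\ge0$, $\ \mathrm{Haar}\{|f|\le e^{-ms}\sup|f|\}\le C^ke^{-s/4}$;*

*(ii) if $f\ge0$, then $\sup f\le(m+1)^{32k}\int f$.*

*Proof.* (i) On the unit circle, a trigonometric polynomial $\phi$ of degree at most $m$ satisfies $|\phi(z)|=c\prod_j|z-z_j|$, with at most $2m$ factors. Hence $\sup|\phi|\le c\prod_j(1+|z_j|)$. The circle average of $((1+|z_j|)/|z-z_j|)^{1/2}$ is bounded uniformly in $z_j$. Hölder's inequality therefore gives
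$$\int|\phi|^{-1/(4m)}\le C(\sup|\phi|)^{-1/(4m)}.$$

Now let $k=1$ and fix $V_*\in U(4)$. By Weyl's integration formula, a Haar element can be written as $V_*utu^{-1}$, where $u$ is Haar and $t$ is an independent diagonal unitary with bounded density. For fixed $u$, the function $f$ is a trigonometric polynomial of degree at most $m$ in each of the four angles of $t$. It equals $f(V_*)$ at $t=I$. Integrating one angle at a time gives
$$\int|f|^{-1/(4m)}\le C|f(V_*)|^{-1/(4m)}.$$
For general $k$, take $V_*$ to maximize $|f|$ and integrate one gate at a time. Markov's inequality finishes the proof.

(ii) These polynomials form a translation-invariant space of dimension $\Delta\le(m+1)^{32k}$. For an orthonormal basis $(e_i)$, the sum $\sum_i|e_i|^2$ is constant, and hence equals $\Delta$. Thus $(\sup f)^2\le\Delta\int f^2\le\Delta\sup f\int f$. ∎

The next lemma handles adaptivity. It combines the polynomial method (Beals et al., 2001) with a change of measure in the spirit of max-information (Dwork et al., 2015).

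**Lemma 2.** *Let $\mathcal C$ be a set of bricks, and let $\mathcal A$ be an event depending on the gates and on $\theta$. Suppose that, for every $\theta$ and all values of the gates outside $\mathcal C$, the event has Haar measure at most $\kappa$ in the gates of $\mathcal C$. Then, at the output $\hat\theta$ of a $T$-shot procedure, $\mathcal A$ has probability at most $e^{64|\mathcal C|Q}\kappa$.*

*Proof.* Fix the outside gates. Let $W$ denote the $2|\mathcal C|$ remaining gates, and let $\mu_W$ be the law of $\hat\theta$ given $W$. One run of the circuit is a channel of degree two in each gate. So for every Borel set $B$, the function $W\mapsto\mu_W(B)$ is a nonnegative polynomial of degree at most $2T$ in each gate.

Lemma 1(ii) gives $\mu_W\le(2T+1)^{64|\mathcal C|}\bar\mu$, where $\bar\mu$ is the Haar average of $\mu_W$. The joint law of $(W,\hat\theta)$ is therefore at most $M^{2|\mathcal C|}(2T+1)^{64|\mathcal C|}$ times $\mathrm{Haar}\otimes\bar\mu$. Apply Fubini's theorem. ∎

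## B A QUANTITATIVE RADO THEOREM

Rado (1942) showed that independent vectors can be chosen from given subspaces whenever every $s$ of the subspaces span at least $s$ dimensions. With some slack in this condition, we can bound the least singular value of a typical choice.

Let $B_1,\dots,B_P$ be linear maps from $\mathbb R^{15}$ to a real Hilbert space, with $\|B_j\|\le1$. Let $v_j=B_jx_j$ with $|x_j|=1$. Let $\mathcal Y$ consist of $0$ and the $15P$ columns of the $B_j$. For $y\in\mathcal Y$, let $\Pi_{k,y}$ project onto the orthogonal complement of $y$ and all $v_j$ with $j\ne k$.

**Lemma 3.** *Let $\beta,\zeta\in(0,1]$, and assume:*

*(a) for every $S\subseteq\{1,\dots,P\}$, the block row $[B_j]_{j\in S}$ has at least $\frac32|S|$ singular values that are at least $\beta$;*

*(b) $|\Pi_{k,y}v_k|\ge\zeta\|\Pi_{k,y}B_k\|$ for all $k$ and all $y\in\mathcal Y$.*

*Then the least singular value of $[v_1,\dots,v_P]$ is at least $\Lambda^{-2-3\log P}$, where $\Lambda=8P^{3/2}/(\beta\zeta^2)$.*

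*Proof.* Let $\Pi$ project onto the orthogonal complement of all the $v_j$, and put $d_k=\|\Pi B_k\|\le1$.

**Step 1: An exchange inequality.** Let $s_1\ge s_2$ be the two largest singular values of $\Pi_{k,0}B_k$, and let $u=\Pi_{k,0}v_k$. We claim that $\zeta d_k\le s_2$. This is clear if $s_1=0$. Otherwise $|u|\ge\zeta s_1>0$ by (b). For a unit vector $z$, the vector $\Pi B_kz$ is the component of $\Pi_{k,0}B_kz$ orthogonal to $u$. The parallelogram spanned by $u$ and $\Pi_{k,0}B_kz$ has area at most $s_1s_2$. Hence $|\Pi B_kz|\le s_1s_2/|u|\le s_2/\zeta$, which proves the claim.

The maps $\Pi_{k,y}B_k$ and $\Pi_{k,0}B_k$ differ by a map of rank at most one. So $\|\Pi_{k,y}B_k\|\ge s_2$, and (b) gives $|\Pi_{k,y}v_k|\ge\zeta^2d_k$.

Write $y\in\mathcal Y$ in any way as $y=\sum_jc_jv_j+\Pi y$. Applying $\Pi_{k,y}$ gives $c_k\Pi_{k,y}v_k=-\Pi_{k,y}\Pi y$. Therefore
$$|c_k|\,d_k\le\zeta^{-2}|\Pi y|\qquad\text{for every }k. \tag{5}$$

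**Step 2: Growth of level sets.** Put $S(t)=\{j:d_j\le t\}$, and let $0<t\le1/\Lambda$. Take a column $y$ of $B_j$ with $j\in S(t)$, so that $|\Pi y|\le t$. By (5), we have $|c_k|\le1/(\zeta^2\Lambda)$ for every $k\notin S(\Lambda t)$. Thus $y$ lies within
$$t+\frac{P}{\zeta^2\Lambda}\le\frac{2P}{\zeta^2\Lambda}$$
of the span of $\{v_k:k\in S(\Lambda t)\}$.

There are at most $15P$ such columns. So $[B_j]_{j\in S(t)}$ lies within operator norm $2\sqrt{15}\,P^{3/2}/(\zeta^2\Lambda)<\beta$ of a matrix of rank at most $|S(\Lambda t)|$. By (a),
$$|S(\Lambda t)|\ge\tfrac32|S(t)|.$$

**Step 3: Conclusion.** Let $m=\lfloor\log_{3/2}P\rfloor+1$. If $S(\Lambda^{-m})$ were nonempty, Step 2 would give $|S(1)|>P$. Hence $d_k>\Lambda^{-m}$ for every $k$. By (b), each $v_k$ is at distance at least $\zeta d_k$ from the span of the others. Every unit vector in $\mathbb R^P$ has a coordinate of size at least $P^{-1/2}$. The least singular value is therefore at least $\zeta P^{-1/2}\Lambda^{-m}\ge\Lambda^{-m-1}$. ∎

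## C EXPANSION OF THE BRICK TANGENT SPACES

Identify the traceless Hermitian operators on a brick with $\mathbb R^{15}$, taking the Pauli strings as an orthonormal basis. Then $\|x\|\le2|x|$. Let $\rho_a$ be the state just after the gates in the layer of brick $a$, and let $\Psi_a$ be the rest of the circuit. Define
$$B_ax=\tfrac14\Psi_a\big(-i[x,\rho_a]\big).$$
Then $\|B_a\|\le1$, and $B_a$ depends on the gates only through the brick unitaries.

**Lemma 4.** *Under the hypotheses of Theorem 1, with probability at least $1-\gamma/2$, the maps $B_a$ of the trainable bricks at $\hat\theta$ satisfy condition (a) of Lemma 3 with $\log(1/\beta)=O(\ell^{D+1}Q)$.*

*Proof.* **Step 1: Windows.** Let $u=\lceil\log_2(128N^6/F^4)\rceil=O(\ell)$. Cut every line parallel to the first axis into *segments* of between $u$ and $2u$ sites. Every $k$-qubit Clifford unitary has a nearest-neighbor circuit on a line with two-qubit depth at most $14k$ (Maslov & Roetteler, 2018). So there is $b=\Theta(u)$ such that any $b$ consecutive layers can implement any product of Clifford unitaries on the segments. Put $H=16b$ and $K=64DH$. Taking the constant in Theorem 1 large ensures $q\ge K$.

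A *tiling* is specified by $t_0\in\{1,\dots,H\}$ and a translation of the lattice.

- The initial *slab* consists of layers $1,\dots,t_0$. Later slabs have $H$ layers each, except possibly the last. The first $b$ layers of a later slab form its *buffer*.
- Fix a partition of $\mathbb Z_q$ into arcs of length between $K$ and $2K$, and delete the first $2H$ sites of each arc. The *boxes* are the translated products of the shortened arcs.
- A *window* is the set of trainable bricks that lie in one box and one slab, outside the buffer.

For a uniformly random tiling, a given trainable brick lies in no window with probability at most $b/H+4DH/K=1/8$. Hence, for every set $S$ of trainable bricks, some tiling places at least $\frac78|S|$ of them in windows.

The *cone* $\mathcal C_\omega$ of a window $\omega$ consists of $\omega$ and all bricks of the same slab in its backward light cone. It has at most $\nu=H(2K)^D=O(\ell^{D+1})$ bricks. Cones of different windows in the same slab act on disjoint qubits. Order the windows of each tiling by slab, breaking ties arbitrarily.

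**Step 2: A polynomial in few gates.** Fix $\theta$, a tiling, a window $\omega$, and the gates outside $\mathcal C_\omega$. Let $\rho$ be the state entering the slab, and let $\Psi$ be the circuit from there to the output. Put
$$Z_{a,x}=4\Psi^{-1}B_ax,\qquad x\in\{X\otimes X,\ X\otimes Y\}.$$
For a brick $a$ in this slab,
$$Z_{a,x}=\Phi_a^{-1}\big(-i[x,\Phi_a\rho]\big), \tag{6}$$
where $\Phi_a$ runs from the start of the slab through the gates in the layer of $a$. All gates and channels outside the backward light cone of $a$ cancel in (6). For a brick in an earlier slab, $Z_{a,x}$ depends only on earlier slabs.

Let $\mathcal T$ be the span of the $Z_{a,x}$ over all earlier windows. Then $\dim\mathcal T\le N$, and neither $\rho$ nor $\mathcal T$ depends on the gates of $\mathcal C_\omega$.

For a nonempty $S\subseteq\omega$, take the $r=2|S|$ vectors $Z_{a,x}$ with $a\in S$ and project them orthogonally to $\mathcal T$. Let $f_S$ be the Gram determinant of the projections. By (6), it is a polynomial of degree at most $8r$ in each brick unitary of $\mathcal C_\omega$. We claim that
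$$\sup f_S\ge(F/2)^{2r}. \tag{7}$$

**Step 3: A witness for (7).** Keep $\rho$ and $\mathcal T$ fixed. We assign unitaries to all bricks of the slab, although only those in the cone affect $f_S$.

Set every brick outside the buffer to SWAP. Each qubit then moves in a constant direction along each axis. Two qubits that share a brick move in opposite directions along its axis. Their separation along that axis stays odd, so they never share a brick along another axis. They meet again only after $q/2>H$ layers along the same axis. Thus the $r$ operators $x$, pulled back through the swaps, are distinct Pauli strings $\sigma_1,\dots,\sigma_r$, and different bricks give different pairs of qubits.

First omit the depolarizing channels from (6), and call the resulting vectors $Y_1,\dots,Y_r$. We show that their projected Gram matrix can be made at least $\|\rho\|_2^2I$.

*The initial slab.* Here $\rho=|0\rangle\langle0|^{\otimes n}$. A brick associated with qubits $j,k$ gives the two vectors
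$$-i\big(|\varphi\rangle\langle0|-|0\rangle\langle\varphi|\big),\qquad\varphi\in\{|1_j1_k\rangle,\ i|1_j1_k\rangle\}.$$
All these vectors are orthogonal and have squared norm $2$. Every element of $\mathcal T$ has a tensor factor $|0\rangle\langle0|$ on the qubits of $\mathcal C_\omega$. So the vectors are also orthogonal to $\mathcal T$.

*A later slab.* Let the buffer implement a product $V$ of independent uniform Clifford unitaries on the segments. Then $Y_i=-\mathrm i[A_i,\rho]$, with $A_i=V^\dagger\sigma_iV$. Put $\xi=2^{1-u}$. For any non-identity Pauli string $\sigma$, the operator $A=V^\dagger\sigma V$ satisfies
$$\mathbb E|\operatorname{tr}(AZ)|^2\le\xi\|Z\|_1^2,\qquad\mathbb E\operatorname{tr}(\rho A\rho A)\le\xi. \tag{8}$$

To prove (8), choose a segment, of length $k$, on which $\sigma$ is nontrivial, and condition on the other segments. Then $A=\pm\tau\otimes\sigma'$, where $\tau$ is uniform among the $4^k-1$ non-identity strings. Summing over all $4^k$ strings gives
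$$\sum_\tau|\operatorname{tr}((\tau\otimes\sigma')Z)|^2=2^k\|\operatorname{tr}_{\rm rest}(\sigma'Z)\|_2^2\le2^k\|Z\|_1^2,$$
$$\sum_\tau\operatorname{tr}\big(\rho(\tau\otimes\sigma')\rho(\tau\otimes\sigma')\big)=2^k\operatorname{tr}(\rho_{\rm rest}\sigma'\rho_{\rm rest}\sigma')\le2^k.$$
Every summand is nonnegative, and $2^k/(4^k-1)\le\xi$. This proves (8).

The Gram entries are
$$\langle Y_i,Y_j\rangle=2\operatorname{Re}\operatorname{tr}(\rho^2A_iA_j)-2\operatorname{tr}(\rho A_i\rho A_j).$$
The first term equals $2\|\rho\|_2^2$ when $i=j$. When $i\ne j$, its mean absolute value is at most $2\sqrt\xi$, by (8). The second term has mean absolute value at most $2\xi$, by Cauchy–Schwarz and (8). For a unit vector $Z\in\mathcal T$, we have $|\langle Z,Y_i\rangle|=|\operatorname{tr}(A_i[\rho,Z])|$ and $\|[\rho,Z]\|_1\le2$. So the component of $Y_i$ in $\mathcal T$ has mean squared norm at most $4N\xi$.

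Sum these errors over the $r^2\le N^2$ entries. The projected Gram matrix differs from $2\|\rho\|_2^2I$ by at most $8N^3\sqrt\xi\le F^2\le\|\rho\|_2^2$ in expected operator norm. Some choice of $V$ therefore has the required property.

*Restoring the noise.* After cancellation, (6) contains at most $2\nu$ channels and $2\nu$ inverse channels. Each is within $2p$ of the identity as a map on Hilbert–Schmidt space. Restoring them changes each vector by at most
$$2\big((1+2p)^{4\nu}-1\big)\|\rho\|_2=O(p\nu)\|\rho\|_2.$$
Since $r\le2\nu$, the least singular value changes by $O(p\nu^{3/2})\|\rho\|_2$. By the hypothesis on $p$, this is at most $\|\rho\|_2/2$. The least singular value remains at least $F/2$, which proves (7).

**Step 4: All windows at once.** If the gates of $\mathcal C_\omega$ are independent and Haar, so are its brick unitaries. By (7) and Lemmas 1 and 2, the probability that $f_S<e^{-8rs}(F/2)^{2r}$ at $\hat\theta$ is at most $e^{64\nu Q}C^\nu e^{-s/4}$.

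There are at most $N^3$ pairs of a tiling and a nonempty window, and each window has at most $2^\nu$ subsets. For some $s=O(\nu Q)$, none of these events occurs, with probability at least $1-\gamma/2$.

Assume this holds. By (1), the map $\Psi/4$ multiplies distances to subspaces by at least $F/4$. So the vectors $B_ax$ with $a\in S$, projected orthogonally to $\Psi\mathcal T$, have Gram determinant at least $\beta_0^{2r}$, where $\beta_0=F^2e^{-4s}/8$.

**Step 5: From determinants to expansion.** Let $S$ be any nonempty set of trainable bricks. Choose a tiling that places at least $\frac78|S|$ of them in windows, and select the two columns above for each such brick. This gives $r\ge\frac74|S|$ columns of $[B_a]_{a\in S}$.

Apply Gram–Schmidt one window at a time. At each window, the columns already selected span a subspace of $\Psi\mathcal T$. Hence the Gram determinant of all $r$ columns is at least $\beta_0^{2r}$.

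The Gram matrix has trace at most $r$, so the product of any subset of its eigenvalues is at most $e^r$. Put $\beta=(\beta_0/2)^7$. If more than $r/7$ eigenvalues were below $\beta^2$, the determinant would be at most $\beta^{2r/7}e^r<\beta_0^{2r}$. Thus at least $6r/7\ge\frac32|S|$ singular values are at least $\beta$. Adding the remaining columns cannot decrease them. Finally, $\log(1/\beta)=O(\ell+\nu Q)=O(\ell^{D+1}Q)$. ∎

## D PROOFS OF THEOREM 1 AND PROPOSITION 1

*Proof of Theorem 1.* Put $x_a=W_a'G_aW_a'^\dagger$. Then $|x_a|=1$ and $\partial_aU_a=-ix_aU_a$. Hence $v_a=B_ax_a=\partial_a\rho/4$, and $g$ is eight times the Gram matrix of the $v_a$. Lemma 4 supplies condition (a) of Lemma 3. It remains to check condition (b).

Fix $\theta$, a trainable brick $k$, the index of a vector $y\in\mathcal Y$, and all gates outside brick $k$. If $W_k$ and $W_k'$ are independent and Haar, so are $U_k$ and $W_k'$. Condition on $U_k$. This determines every $B_a$, the vector $y$, and every $v_a$ with $a\ne k$. It therefore determines $A=\Pi_{k,y}B_k$.

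If $A=0$, the inequality in (b) holds. Otherwise, $|Ax_k|^2$ is a polynomial of degree four in $W_k'$. The adjoint action on $\mathbb R^{15}$ is irreducible, so this polynomial has mean $\|A\|_2^2/15\ge\|A\|^2/15$. Lemma 1(i) gives
$$\mathrm{Haar}\{|Ax_k|<\zeta\|A\|\}\le C\zeta^{1/8}.$$
By Lemma 2 and a union bound, condition (b) fails at $\hat\theta$ with probability at most $16P^2e^{64Q}C\zeta^{1/8}$. This is at most $\gamma/2$ for some $\zeta$ with $\log(1/\zeta)=O(\ell+Q)$.

Lemma 3 now applies with $\log\Lambda=O(\ell^{D+1}Q)$. Since $\log P\le\ell$, it gives (3). ∎

*Proof of Proposition 1.* Put $\alpha=N^{-2}$, and let $\rho_0$ be the input state. Up to a common unitary conjugation, $\partial_a\rho=-i[A_a,\rho_0]$. Here $A_a$ is $G_a$ conjugated through at most $2L$ layers of gates, each gate within $\alpha$ of the identity.

Write each conjugation as $\mathrm{id}+\mathcal E$. The map $\mathcal E$ has norm at most $2\alpha$ with respect to the operator norm, and it kills operators that act trivially on its brick. Expand the ordered product. In each term, stop expanding at the $m$-th factor $\mathcal E$ and leave the remaining conjugations intact.

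A nonzero term with $j<m$ factors is supported on a connected set of at most $j+2$ sites. There are at most $2L(j+2)$ choices for its next factor. So, up to an error of norm $(4\alpha L(m+1))^m$, the operator $A_a$ lies in the span of operators supported on connected sets of at most $m+1$ sites. This span has dimension at most $nC^m$.

Take $m=\lfloor c'\log L\rfloor$ with $c'$ small, so that $nC^m<P=nL/2$. Some linear combination of the main parts, with a unit coefficient vector, then vanishes. For large $n$ we have $4\alpha L(m+1)\le1/N$. Hence $\lambda_{\min}(g(0))\le2PN^{-2m}\le\exp(-c\log^2n)$. ∎

## E UNIFORM CONDITIONING AND CONVERGENCE

*Proof of Theorem 2.* Put $s=\alpha\gamma d^{-9}$ and $\xi=\gamma/(8d^3)$. Let $\Omega$ be the set of error tuples whose members all lie within $\alpha$ of $I$. Define $\Omega_0$ in the same way with radius $(1-\xi)\alpha$.

**Step 1: The errors leave a margin.** Scale all eigenangles of an error by $t=1-2\xi$. Since $\alpha\le1$, this maps the ball of radius $\alpha$ into the ball of radius $(1-\xi)\alpha$. We have $|\sin tx|\ge t|\sin x|$ for $|x|\le\pi$. By Weyl's formula, the scaling therefore multiplies Haar measure by at least $t^{d^2}$. It follows that $\Pr(\Omega_0^c)\le4Pd^2\xi\le\gamma/2$.

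**Step 2: Moving one column.** Fix $\theta$ and $j$, and write $G=G_j$ and $R=e^{-i\theta_jG}$. Let $\mathcal A$ be the event that $\partial_j\rho$ lies within $s^2$ of the span of the other derivatives. For a unitary $V$ on $R_j$, define
$$\tau_V:(E_j',E_j)\mapsto(E_j'V,\ R^\dagger V^\dagger RE_j),$$
leaving the other errors unchanged. This map preserves Haar measure and the product $E_j'RE_j$. So it leaves every other derivative unchanged. It changes $\partial_j\rho$ to
$$\Psi\big(-i[VGV^\dagger,\rho_j]\big),$$
where $\rho_j$ is the original state just after $R$, and $\Psi$ is the rest of the original circuit.

If $\|V-I\|\le\xi\alpha$, then $\tau_V^{-1}\Omega_0\subseteq\Omega$, and hence $\Pr(\mathcal A\cap\Omega_0)\le\Pr(\tau_V^{-1}\mathcal A)$. Averaging over any distribution of such $V$ gives
$$\Pr(\mathcal A\cap\Omega_0)\le\sup_{E\in\Omega}\ \Pr_V(\tau_VE\in\mathcal A). \tag{9}$$

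**Step 3: The column moves in many directions.** Let $Y_h=\sum_\sigma h_\sigma\sigma$, where the sum runs over the $d^2/2$ Pauli strings on $R_j$ that anticommute with $G$. Consider the linear map $A:h\mapsto-i[Y_h,\rho_j]$, and put $\mu=\|\rho_j\|_2^2\ge F^2$.

Since $\|Y_h\|\le\sqrt d\,|h|$, every squared singular value of $A$ is at most $4d\mu$. The terms $\operatorname{tr}(\rho_j\sigma\rho_j\sigma)$ are nonnegative, and their sum over all strings on $R_j$ is at most $d$. Therefore
$$\|A\|_2^2=\sum_\sigma\big(2\mu-2\operatorname{tr}(\rho_j\sigma\rho_j\sigma)\big)\ge d^2\mu-2d\ge\tfrac34d^2\mu.$$
Squared singular values below $\mu/2$ contribute at most $d^2\mu/4$ to this sum. So at least $d/8$ squared singular values are at least $\mu/2$.

Apply $\Psi$, and project orthogonally to the other derivatives. By (1), at least $d/8-P\ge5P$ singular values remain that are at least $F^2/\sqrt2\ge1/d$.

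**Step 4: A small-ball estimate.** Take $V=e^{isY_h}$, where $h$ is a standard Gaussian vector conditioned on $|h|\le d$. The conditioning event has probability at least $1/2$, and on it $\|V-I\|\le sd^{3/2}\le\xi\alpha$.

We have $i[Y_h,G]=2Y_{h'}$, where $h'$ is a fixed signed permutation of $h$. By Taylor's theorem,
$$\|VGV^\dagger-G-2sY_{h'}\|\le2s^2d^3.$$
The event $\tau_VE\in\mathcal A$ thus confines the projection of $2s\Psi Ah'$ to a fixed ball of radius $5s^2d^3$. By Step 3, this confines $5P$ orthogonal coordinates of $h'$ to intervals of length $5sd^4$. With (9), we obtain
$$\Pr(\mathcal A\cap\Omega_0)\le2(5sd^4)^{5P}.$$

**Step 5: A net.** The state is $\pi$-periodic in each parameter. Choose a grid of at most $(d^2/s^2)^P$ points that approximates every $\theta$ within $s^2/(8P^2)$ in each coordinate. The probability that $\Omega_0$ holds and $\mathcal A$ occurs for some grid point and some $j$ is at most
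$$2P\big(5^5s^3d^{22}\big)^P\le2P(\gamma/4)^P\le\gamma/2.$$

So with probability at least $1-\gamma$, the Jacobian $J=[\partial_1\rho,\dots,\partial_P\rho]$ has least singular value at least $s^2/\sqrt P$ at every grid point. By (2),
$$\|J(\theta)-J(\theta')\|\le4P^{3/2}\max_k|\theta_k-\theta_k'|.$$
The least singular value is therefore at least $s^2/(2\sqrt P)$ everywhere. Finally, $g=\frac12J^\top J\succeq\frac{s^4}{8P}I\succeq\lambda I$. ∎

*Proof of Corollary 1.* By (2), we have $g\preceq2PI$ and $|\nabla\mathcal L|\le2\sqrt P\|\hat O\|$. The Euclidean Hessian has norm at most $\mathsf L_E=4P\|\hat O\|$. The energy can decrease by at most $2\|\hat O\|$ in total.

(1) The metric is complete, and its Christoffel term is $\Gamma(v,v)=(J^\top J)^{-1}J^\top\partial_v^2\rho$. This has length at most $4P|v|^2/\sqrt{2\lambda}$. Hence
$$|\mathrm{Hess}\,\mathcal L(v,v)|\le\Big(4P+\frac{8P^{3/2}}{\sqrt{2\lambda}}\Big)\|\hat O\|\,|v|^2\le\mathsf L_R\,v^\top gv.$$
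By the Riemannian descent lemma (Boumal, 2023), a step from a point that is not $\delta$-stationary lowers $\mathcal L$ by at least $\delta/(2\mathsf L_R)$.

(2) Put $e=\nabla\mathcal L^\top g^{-1}\nabla\mathcal L$. The step $\Delta$ satisfies $|\Delta|^2\le\eta^2e/\lambda$. Since $\eta=\lambda/\mathsf L_E$, the energy decreases by at least $\eta e-\mathsf L_E|\Delta|^2/2\ge\eta e/2$.

(3) Every diagonal block $g_\pi$ also satisfies $\lambda I\preceq g_\pi\preceq2PI$. By the calculation in (2), a block step $\Delta_\pi$ lowers the energy by at least $\mathsf L_E|\Delta_\pi|^2/2$. A sweep with total displacement $\Delta$ therefore lowers it by at least $\mathsf L_E|\Delta|^2/2$.

When block $\pi$ is updated, its gradient has length at most $2P|\Delta_\pi|/\eta$. That gradient differs from its value at the start of the sweep by at most $\mathsf L_E|\Delta|$. So at the start of the sweep,
$$|\nabla\mathcal L|\le\big(2P/\eta+\sqrt P\,\mathsf L_E\big)|\Delta|\le3P\mathsf L_E|\Delta|/\lambda.$$
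If that point is not $\delta$-stationary, then $|\nabla\mathcal L|^2>\lambda\delta$. The sweep then lowers the energy by at least $\lambda^3\delta/(18P^2\mathsf L_E)$. ∎

## F NOISE ANALYSIS

*Proof of Proposition 2.* Let $\|Z\|_1\le1$, and expand $\|Z\|_2^2=2^{-n}\sum_\sigma|\operatorname{tr}(\sigma Z)|^2$. Let $h_2$ be the binary entropy. The number of Pauli strings of weight at most $n/10$ is at most
$$2^{(h_2(0.1)+0.1\log_23)n}\le2^{2n/3}.$$
These strings contribute at most $2^{-n/3}$ to the sum. A layer $\mathcal N$ of noise multiplies every other term by at most $(1-p)^{n/5}$. Hence
$$\|\mathcal NZ\|_2^2\le(1-p)^{n/5}\|Z\|_2^2+2^{-n/3}.$$

Unitary conjugation, depolarization and the map $Z\mapsto-\frac i2[G_j,Z]$ increase neither the trace norm nor the Hilbert–Schmidt norm. Iterating over the $L$ layers gives $\|\partial_j\rho/2\|_2^2\le F^{1/5}+L2^{-n/3}$. The claim follows from $\lambda_{\max}(g)\le\operatorname{tr}g$. ∎
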